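# Polynomial-Time Guarantees for Learning to Accelerate Any Linear Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer is typically a recurrent rule whose weights are shared across steps and coordinates. It is trained by meta-gradient descent on the total loss along its trajectory. We prove that this procedure reaches the global optimum in polynomial time when the rule is linear and accelerates a linear iteration. The iteration need not be symmetric or diagonalizable, and the training tasks need not resemble each other. The meta-objective is nonconvex, but with polynomially long memory, every approximate stationary point below the initial loss is nearly as good as the best linear recurrent optimizer of any size. The trained optimizer generalizes from a number of tasks that does not depend on its memory. We also show that weight sharing is essential: if two groups of coordinates get separate rules, meta-training can be trapped however long the memory is.

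## 1 Introduction

In the learning-to-learn approach, one unrolls an optimizer on sample tasks and improves its parameters by differentiating through the trajectory (Maclaurin et al., 2015). Andrychowicz et al. (2016) proposed a recipe that has since been widely used. The optimizer is a recurrent network, the same network acts on every coordinate at every step, and the meta-objective adds up the losses of all iterates. Such networks are observed to discover mechanisms like momentum (Maheswaranathan et al., 2021).

It is not clear why a local method should succeed at this problem. Wang et al. (2021) gave an answer for one step size and one quadratic task. Their meta-objective is a unimodal function of one variable, and they asked whether the analysis can reach richer optimizers. Unimodality is lost once the optimizer has memory. Even on a two-dimensional quadratic, the average of two convergent optimizers can diverge.

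This paper treats the whole class of linear recurrent optimizers. We also allow any linear base iteration. Examples are gradient descent on quadratics, gradient descent-ascent on quadratic games, expected temporal-difference updates, Gauss–Seidel, and ADMM on equality-constrained quadratic problems.

### 1.1 Our Results

The optimizer we train adds $n$ momentum terms to the base iteration. We compare it with all time-invariant linear rules, including those with infinite memory.

**Theorem 1** (Informal version of Theorems 3, 4 and 5). *For any finite set of nondegenerate linear tasks, meta-gradient descent finds an optimizer whose meta-objective is within $\epsilon$ of the best linear recurrent optimizer. The memory, the unroll length and the number of meta-steps are polynomial in $1/\epsilon$ and the task parameters. Polynomially many training tasks suffice for generalization, whatever the memory.*

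The algorithm is ordinary gradient descent with a constant meta step size. It uses no perturbations, restarts or curriculum, and it can start from any convergent optimizer.

One might expect that giving each layer, or each player, its own momentum coefficients could only help. Our second result shows that the guarantee then fails.

**Theorem 2** (Informal version of Theorem 7). *With two separately trained rules, there is a fixed training set on which a barrier of infinite loss separates the base iteration from all nearly optimal optimizers, however long the memory is.*

### 1.2 Related Work

**Guarantees for meta-training.** The closest work is Wang et al. (2021). Gatmiry et al. (2024) proved that training a looped linear transformer on Gaussian regression learns a preconditioner. Song et al. (2025) used neural tangent kernel methods to prove that training converges for a wide, specially initialized network that outputs step sizes for least squares. Chen and Hazan (2023) obtained regret bounds for meta-optimization through a convex relaxation from control theory. We run gradient descent on the nonconvex objective itself. We know of no earlier polynomial-time global guarantee of this kind for recurrent optimizers on general linear tasks.

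**Data-driven algorithm design.** Gupta and Roughgarden (2017) and Sharma (2025) bounded the number of tasks needed to tune step sizes and schedules. These are statistical bounds, which do not show that meta-gradient descent finds the optimum.

**Optimal multistep methods.** Stationary multistep methods go back at least to Polyak (1964). Their worst-case asymptotic rates are understood through conformal maps (Niethammer and Varga, 1983) and gain margins (Wu et al., 2024). Our update is a form of stationary Anderson acceleration (De Sterck and He, 2021). If the coefficients may change at every step, orthogonal polynomials give the average-case optimal method for symmetric tasks (Scieur and Pedregosa, 2020). That larger class is not the one we compete with.

**Policy optimization.** Our problem amounts to training one controller for many plants. Policy gradient converges globally for a single linear-quadratic regulator (Fazel et al., 2018). For an average over plants, Fujinami et al. (2025) proved global convergence of static feedback when the plants are close together. We use dynamic controllers of a special form and need no closeness assumption. Our coordinates are a Youla parametrization (Youla et al., 1976) for one reference plant.

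**Function theory.** The proof uses the local Dirichlet integral of Richter and Sundberg (1991). Our potential function is modelled on those of Hedenmalm (1991) and Duren et al. (1993) for Bergman spaces. The geometric picture comes from the theory of Hele-Shaw flow on negatively curved surfaces of Hedenmalm and Shimorin (2002), although we do not invoke their theorem. Other borrowed ideas are credited where they appear.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. The average over the unit circle is $\oint$, the harmonic extension from the circle to the disc is $\mathcal P$, and $\partial,\bar\partial$ are the Wirtinger derivatives. Inner products are linear in the first argument.

For a power series $x(z)=\sum_\tau x_\tau z^\tau$ with values in a Hilbert space with norm $|\cdot|$, let $\|x\|_2^2=\sum_\tau|x_\tau|^2$. By Cauchy–Schwarz,

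$$|x(a)|\le \|x\|_2\,(1-|a|)^{-1/2}\qquad(|a|<1).\tag{1}$$

### 2.2 Learning-to-learn Framework

**Tasks.** A task $P$ has three parts:

- a real base iteration $\Phi(w)=Tw+b$, with $I-T$ invertible and fixed point $w^*$;
- a loss $f(w)=(w-w^*)^\top H(w-w^*)$, with $H\succeq0$;
- a possibly random starting point $w_0$, with $\Sigma=\mathbb E(w_0-w^*)(w_0-w^*)^\top$.

We normalize $\mathbb Ef(w_0)=1$, and put $|X|_P^2=\operatorname{tr}(X^*HX\Sigma)$. For $B\ge2$, the task is *$B$-regular* if $\|T\|\le B$, $\|(I-T)^{-1}\|\le B$, and

$$B^{-1}\|X\|\le|X|_P\le B\|X\|\quad\text{for every complex polynomial $X$ in $T$.}$$

The last condition says that no mode is hidden from the loss. It holds for every $T$ if $H,\Sigma\succeq I/B$ and $\|H\|\operatorname{tr}\Sigma\le B^2$. For gradient descent on a quadratic from a single starting point, it holds if each eigenspace carries at least a $B^{-2}$ fraction of the initial loss.

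**Optimizers.** Let $q_\tau=\Phi(w_\tau)$ for $\tau\ge0$, and $q_\tau=w_0$ for $\tau<0$. A real sequence $\beta=(\beta_1,\beta_2,\dots)$ defines the optimizer

$$w_{\tau+1}=q_\tau+\sum_{j\ge1}\beta_j\,(q_{\tau+1-j}-q_{\tau-j}).\tag{2}$$

It has *memory $n$*, written $\beta\in\mathbb R^n$, if $\beta_j=0$ for $j>n$. The choice $\beta=0$ is the base iteration. If $\Phi$ is a gradient step, memory one is Nesterov's method with constant momentum.

**Meta-objective.** The meta-loss of a task is $F_P(\beta)=\sum_{\tau\ge0}\mathbb Ef(w_\tau)\in[1,\infty]$. For training tasks $P_1,\dots,P_M$ and weight decay $\gamma$, let

$$\hat F(\beta)=\frac1M\sum_{k=1}^MF_{P_k}(\beta)+\gamma\|\beta\|^2,\qquad \hat F^*=\inf_\beta\hat F(\beta).$$

The infimum is over all real sequences. The algorithm only uses the unrolled objective $\hat F_t$, in which the sums over $\tau$ stop at $t$. Expectations over $w_0$ are computed exactly.

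**Assumption 1.** The training tasks are $B$-regular and $M\le B$. Either $1/B\le\gamma\le1$, or $\gamma=0$ and some task has a singular $T$.

The second case covers gradient descent with base step $1/L$, where $L$ is the largest Hessian eigenvalue in the training set. No weight decay is needed there.

### 2.3 Generating Functions

Write $w_\tau-w^*=x_\tau(w_0-w^*)$, where $x_\tau$ is a polynomial in $T$. Define the formal series

$$x=\sum_\tau x_\tau z^\tau,\qquad u=1-\sum_j\beta_jz^j,\qquad y=(1-z)u,\qquad h=(1-z)x .$$

Then (2) reads $x-I=zTx+(1-u)\big((1-z)Tx-I\big)$. Solving it gives

$$x=uR,\qquad h=yR,\qquad R=(I-T+yT)^{-1}=(I-T)^{-1}(I-Th).\tag{3}$$

In the norm $|\cdot|_P$ we have $F_P(\beta)=\|x\|_2^2$.

The general time-invariant linear rule is $w_{\tau+1}=w_\tau+\sum_{j=0}^\tau k_j(\Phi(w_{\tau-j})-w_{\tau-j})$. It satisfies $x^{-1}=(1-z)I+(I-T)\sum_jk_jz^{j+1}$, which is (3) with $1/u=1-z+\sum_jk_jz^{j+1}$. So $\hat F^*$ ranges over all such rules. These include all linear recurrent networks, of any width and with zero initial state, that map each coordinate of the residual to its update using shared weights.

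## 3 Global Convergence of Meta-Gradient Descent

The main theorem says that, with long memory, the meta-gradient cannot be small far above the optimum.

**Theorem 3.** *Suppose Assumption 1 holds. If $\beta\in\mathbb R^n$ satisfies $\hat F(\beta)\le B$ and $\|\nabla\hat F(\beta)\|\le n^{-1/2}$, then*

$$\hat F(\beta)\le\hat F^*+B^C\,n^{-1/800}.$$

The gradient here is taken only in the $n$ trainable coefficients. No second-order condition is required, so the theorem rules out bad saddle points along with bad local minima. We have not optimized the exponent.

**Theorem 4.** *Suppose Assumption 1 holds and $0<\epsilon<1$. Choose memory $n\ge(B/\epsilon)^C$, unroll length $t\ge(Bn)^C$ and meta step size $0<\mu\le(Bn)^{-C}$. From any $\beta^0\in\mathbb R^n$ with $\hat F(\beta^0)\le B$, run*

$$\beta^{k+1}=\beta^k-\mu\nabla\hat F_t(\beta^k)$$

*until $\|\nabla\hat F_t(\beta^k)\|\le\frac12n^{-1/2}$. This takes at most $16Bn/\mu$ steps. Along the way $\hat F$ decreases, and every meta-gradient has norm at most $(Bn)^C$. The output $\beta$ satisfies $\hat F(\beta)\le\hat F^*+\epsilon$.*

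None of these bounds worsens as $t$ grows, so the meta-gradient neither explodes nor vanishes. The conclusion concerns the infinite-horizon loss, so the trained optimizer keeps converging beyond the unroll length. Both theorems are proved in Appendix A.

### 3.1 Proof Sketch of Theorem 3

By (3), every optimizer maps the unit disc into the same complex curve $y\mapsto y(I-T+yT)^{-1}$. Let

$$D(a)=\oint\frac{|h(z)-h(a)|^2}{|z-a|^2}.$$

Since $h(1)=0$, the meta-loss equals $D(1)$. The argument has three steps.

- Lemma 3 tests the gradient against a rescaling of time. This shows that little loss is incurred after step $n$, so the gradient is also small in the coefficients beyond the memory.
- Lemma 5 shows that $D$ is then nearly constant on the circle. Consequently $y$ has no critical points away from the boundary. Moreover, there is a potential $v$ with a logarithmic pole whose strength is nearly the meta-loss, and $v$ is nearly flat at the boundary.
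- Lemma 6 compares two approximate stationary points $y$ and $\tilde y$ by continuing $y^{-1}\circ\tilde y$ analytically from the origin. The image must reach the region where $v$ is flat. At the first contact, the minimum principle shows that $\tilde y$ costs almost as much as $y$.

Taking $\tilde y$ to be the best optimizer with memory $2n$, and doubling the memory repeatedly, gives the theorem.

## 4 Generalization to New Tasks

Now let tasks be drawn independently from a distribution, and let

$$F^*=\inf_\beta\big\{\mathbb E_PF_P(\beta)+\gamma\|\beta\|^2\big\}.$$

A finite sample can miss rare tasks on which the learned optimizer diverges. Following the truncation idea of Wang et al. (2021), we cap its test loss at a level $N$. The benchmark $F^*$ is not capped.

**Theorem 5.** *Suppose every task is $B$-regular with $F_P(0)\le B$, and $1/B\le\gamma\le1$. Let $N\ge1$, $0<\epsilon<1$, $\delta=(\epsilon/(BN))^C$ and $M\ge\delta^{-C}$. Let $\beta$ be the output of Theorem 4, applied from $\beta^0=0$ with accuracy $\epsilon/4$ and with $\max(B,M)$ in place of $B$. Put $\bar\beta_j=(1-\delta)^{2j}\beta_j$. Then*

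$$\mathbb E\min\{F_P(\bar\beta),N\}\le F^*+\epsilon,$$

*where the expectation is over the training tasks and a new task $P$.*

The number of tasks does not depend on $n$ or $t$. The probability of diverging on a new task is at most $(B+1)/N$. The proof is in Appendix B.

## 5 The Roles of Memory and Weight Sharing

Long memory can give an exponential improvement over tuned Nesterov momentum. It also destroys convexity.

**Proposition 6.** *Take $\gamma=0$ and a single task: gradient descent with step $1/L$ on a two-dimensional quadratic with condition number $\kappa\ge3$, with half of the initial loss in each eigendirection. Then $\hat F^*=O(\log^2\kappa)$, while every $\beta\in\mathbb R^n$ has $\hat F(\beta)\ge\frac18(\kappa/2)^{1/(n+1)}$. For large $\kappa$ and every $n\ge4$, the set $\{\beta\in\mathbb R^n:\hat F(\beta)<\infty\}$ is not convex.*

Next, split the coordinates of each task into two groups, and let each group use its own coefficients in (2). The parameter space becomes $\mathbb R^{2n}$.

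**Theorem 7.** *There are a training set satisfying Assumption 1, with convergent base iterations, a split into two groups, and a constant $c>0$ with the following property. For all sufficiently large $n$, every $\beta\in\mathbb R^{2n}$ that is joined to $0$ by a continuous path on which $\hat F$ is finite satisfies*

$$\hat F(\beta)\ge\inf_{\mathbb R^{2n}}\hat F+c .$$

Meta-gradient flow from the base iteration therefore stays a constant above the optimum. The obstruction is a winding number, which extra memory cannot change. Both results are proved in Appendix C.

## 6 Conclusions

For linear tasks and linear recurrent optimizers with shared weights, meta-gradient descent finds a nearly optimal optimizer in polynomial time, and the result generalizes. With two unshared rules, the optimization guarantee is false. Our polynomials have very large degree and are not meant as practical parameter choices. The proof does not cover stochastic inner gradients or nonlinear networks, and these cases remain open.

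## Appendix A. Proofs for Section 3

We first merge the training set into one task. Let $T$ be block diagonal with blocks $T_1,\dots,T_M$, and add a $1\times1$ zero block, indexed by $0$, if $\gamma>0$. On complex polynomials in $T$, use the Hilbert norm

$$|X|^2=\frac1M\sum_k|X_k|_{P_k}^2+\gamma|X_0|^2 .$$

It is within a factor $B^2$ of the operator norm. On a zero block we have $x=u$, so

$$J:=\|x\|_2^2=\hat F(\beta)+\gamma\ge1 .$$

In both cases of Assumption 1, $T$ is singular. On its kernel, $x$ acts as $u$ and $h$ acts as $y$. So any bound on the coefficients, values or derivatives of $x$ and $h$ passes to $u$ and $y$, up to a factor $B^2$.

### A.1 Stability

**Lemma 1.** *There is $N=(Bn)^C$ such that the following holds. If $\beta\in\mathbb R^n$ and $\hat F(\beta)\le B$, then every $\tilde\beta\in\mathbb C^n$ with $\|\tilde\beta-\beta\|\le1/N$ satisfies $|x_\tau(\tilde\beta)|\le Ne^{-\tau/N}$ for all $\tau$.*

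*Proof.* By (3), $R$ is holomorphic in the unit disc and $\|R\|_2\le B^C$. Also $\|u\|_2\le B^C$, and $y$ has degree at most $n+1$. So for some $N_1=(Bn)^C\ge n$,

$$\|R(a)\|\le N_1(1-|a|)^{-1/2}\quad(|a|<1),\qquad |y'(z)|\,\|T\|\le N_1\quad(|z|\le1+1/n).$$

Put $s=(8N_1^2)^{-2}$. Each $z$ with $|z|\le1+s$ is within $2s$ of a point $a$ with $|a|\le1-s$, and

$$\|R(a)\|\,\|(y(z)-y(a))T\|\le2N_1^2\sqrt s=1/4 .$$

Replacing $y(z)$ by its value for $\tilde\beta$ adds at most $1/4$, if $N$ is large enough. By the Neumann series, $R$ for $\tilde\beta$ is holomorphic on $|z|\le1+s$, with norm at most $2N_1/\sqrt s$. Cauchy's estimates for $x=uR$ give the claim. ∎

For $0<\delta<1$, define the damped sequence $\beta^\delta_j=(1-\delta)^j\beta_j$. The next lemma concerns a single task.

**Lemma 2.** *Let $P$ be $B$-regular, let $\beta\in\ell_2$ satisfy $F_P(\beta)\le N$, and let $\delta\le(BN)^{-C}$. If $\sum_j|\tilde\beta_j-\beta_j^\delta|\le\delta^2$, then $F_P(\tilde\beta)\le F_P(\beta)+(BN)^C\sqrt\delta$.*

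*Proof.* Let $\rho=1-\delta$. We have $u^\delta(z)=u(\rho z)$ and $y^\delta(z)=y(\rho z)-\delta z\,u(\rho z)$. Hence

$$R^\delta(z)=(I-Z)^{-1}R(\rho z),\qquad x^\delta(z)=(I-Z)^{-1}x(\rho z),\qquad Z=\delta z\,Tx(\rho z).$$

By (1), on the closed disc $\|Z\|\le B^2\sqrt{N\delta}\le1/2$ and $\|R^\delta\|\le(BN)^C\delta^{-1/2}$. In particular $\|x^\delta\|_2\le(1+(BN)^C\sqrt\delta)\|x\|_2$.

Since $|\tilde u-u^\delta|\le\delta^2$, the Neumann series gives $\|\tilde R\|\le2\|R^\delta\|$. Therefore

$$\tilde x-x^\delta=(\tilde u-u^\delta)(I-T)\tilde RR^\delta$$

has norm at most $(BN)^C\delta$ on the disc. ∎

Let $\hat F_n^*=\inf_{\mathbb R^n}\hat F$. Any sequence with finite $\hat F$ lies in $\ell_2$, and damping and truncating it reduce its norm. So Lemma 2 gives

$$\hat F_n^*\to\hat F^*\quad\text{as }n\to\infty.\tag{4}$$

### A.2 The gradient beyond the memory

Call $\beta\in\mathbb R^n$ *$n$-stationary* if $\hat F(\beta)\le B$ and $\|\nabla\hat F(\beta)\|\le n^{-1/2}$. By Lemma 1, its series $x$, $h$ and $R$ are holomorphic near the closed disc.

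In Sections A.2–A.5, $a\lesssim b$ means $a\le(B\log n)^Cb$. We assume there that $n\ge B^{C_0}$. The absolute constant $C_0$ is chosen so that each of the finitely many quantities $(B\log n)^Cn^{-c}$ below is as small as required.

Put $W=(I-T)R^2=(I-T)^{-1}(I-Th)^2$. Differentiating (3) gives

$$\frac{\partial x}{\partial\beta_j}=-z^jW,\qquad x'=u'W+Tx^2,\qquad h'=y'W.\tag{5}$$

The next proof combines a dilation identity in the manner of Pohozaev (1965) with a logarithmic estimate in the manner of Brezis and Gallouët (1980).

**Lemma 3.** *If $\beta$ is $n$-stationary, then $\sum_\tau(\tau+1)|x_\tau|^2\lesssim1$, and $|x|\lesssim1$ on the closed disc. Moreover, there is a function $A$ with real coefficients, holomorphic near the closed disc, such that $E=z\langle W,h\rangle-A$ satisfies*

$$\oint|E|\lesssim n^{-1/2},\qquad |\partial\bar\partial E|\lesssim1+|h'|^2\ \text{ in the disc}.$$

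*Proof.* Let $S=\sum_\tau(\tau+1)|x_\tau|^2\ge1$. By Lemma 1, the terms with $\tau>(Bn)^C$ contribute at most $1$ to $\sum_\tau|x_\tau|$. Applying Cauchy–Schwarz to the other terms gives

$$\sup_{|z|\le1}|x|\le1+\sqrt{CS\log(Bn)}\lesssim\sqrt S.$$

On the circle let $\Theta=\langle W,x\rangle$. Its Fourier coefficients are real, and $\partial\hat F/\partial\beta_j=-2\oint z^j\Theta$. By (5),

$$S-J=\oint\langle zx',x\rangle=\frac12\sum_{j=1}^nj\beta_j\frac{\partial\hat F}{\partial\beta_j}+\oint\langle zTx^2,x\rangle .$$

The first term is at most $n^{-1/2}(\sum_jj^2\beta_j^2)^{1/2}\le(\sum_jj\beta_j^2)^{1/2}\lesssim\sqrt S$. The second is $\lesssim J\sup|x|\lesssim\sqrt S$. Thus $S\lesssim\sqrt S$, which proves the first two claims. It follows that $|h|,|W|\lesssim1$.

For $j>n$, the integral $\oint z^j\Theta$ involves only the coefficients $x_\tau$ with $\tau>n$, because $W$ is holomorphic. Bessel's inequality gives

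$$\sum_{j>n}\Big|\oint z^j\Theta\Big|^2\le\sup|W|^2\sum_{\tau>n}|x_\tau|^2\lesssim\frac1n .$$

The same bound holds for the sum over $1\le j\le n$, by stationarity. So $\Theta$ is within $\lesssim n^{-1/2}$ in $L^2$ of its projection $\Theta_+$ onto nonnegative frequencies.

On the circle, $z\langle W,h\rangle=(z-1)\Theta$. Take $A=(z-1)\Theta_+$, which extends past the circle because $\Theta$ is real-analytic. Finally, $\partial\bar\partial E=\langle(zW)',h'\rangle$ and $|W'|\lesssim|h'|$. ∎

### A.3 Two tools

Let $h$ be Hilbert-valued and holomorphic near the closed disc. Define

$$Q_h(a)=\frac{h(\cdot)-h(a)}{\cdot-a},\qquad D_h(a)=\|Q_h(a)\|_2^2,\qquad U_h=\mathcal P[|h|^2]-|h|^2 .$$

The Hilbert-valued function $Q_h$ is holomorphic in $a$, so $D_h^{1/4}$ is subharmonic. We also have

$$U_h=(1-|a|^2)D_h,\qquad \partial\bar\partial U_h=-|h'|^2,\qquad \oint D_h=\sum_\tau\tau|h_\tau|^2,\qquad |h'(a)|^2\le\frac{D_h(a)}{1-|a|}.\tag{6}$$

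The first identity is the Poisson formula for $|h-h(a)|^2$, and the second is immediate. The third holds because the coefficient of $z^ja^k$ in $Q_h$ is $h_{j+k+1}$. The inequality is (1) applied to $Q_h(a)$. The first identity also gives $-z\partial U_h=D_h$ on the circle.

The second tool is a quantitative form of the argument of Neuwirth and Newman (1967). It uses Kolmogorov's inequality (Duren, 1970, Chapter 4): the projection $\phi_-$ of an integrable function $\phi$ onto negative frequencies satisfies $\oint|\phi_-|^{1/2}\le C(\oint|\phi|)^{1/2}$.

**Lemma 4.** *Let $G$ be holomorphic near the closed disc, and let $D\ge0$ on the circle. Suppose $\oint D\le N$ with $N\ge1$, and $\oint|G-D|^{1/2}\le\varepsilon\le1$. Then there is $m_0\in[0,4N]$ with*

$$\oint|D-m_0|^{1/4}+\oint|G-m_0|^{1/4}\le CN\varepsilon^{1/4}.$$

*Proof.* Write $G=bg^2$, with $b$ a finite Blaschke product and $g$ bounded and holomorphic. On the circle,

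$$|g|\,|bg-\bar g|=\big|G-|G|\big|\le2|G-D|,\qquad |bg-\bar g|\le2|g| .$$

So $|bg-\bar g|^2\le4|G-D|$, and $\oint|bg-\bar g|\le2\varepsilon$. The negative-frequency part of $\bar g-bg$ is $\overline{g-g(0)}$. Kolmogorov's inequality gives $\oint|g-g(0)|^{1/2}\le C\sqrt\varepsilon$.

Let $m_0=|g(0)|^2$. Then $\sqrt{m_0}\le\oint|G|^{1/2}\le\sqrt N+1$. Since $|\sqrt D-\sqrt{m_0}|\le|G-D|^{1/2}+|g-g(0)|$, we get

$$\oint|\sqrt D-\sqrt{m_0}|^{1/2}\le C\sqrt\varepsilon .$$

Factor $D-m_0=(\sqrt D-\sqrt{m_0})(\sqrt D+\sqrt{m_0})$ and apply Cauchy–Schwarz to bound $\oint|D-m_0|^{1/4}$. The bound for $G$ follows from $\oint|G-D|^{1/4}\le\sqrt\varepsilon$. ∎

### A.4 The potential of a stationary point

Set

$$r=1-n^{-1/2},\qquad \eta=n^{-1/128},\qquad \sigma=\eta^{2/3}=n^{-1/192}.$$

**Lemma 5.** *Let $\beta$ be $n$-stationary, with $J=\hat F(\beta)+\gamma$. Replace $y$ and $h$ by their dilations $y(rz)$ and $h(rz)$. There are $\Lambda=(B\log n)^C$, a number $m\ge1/2$, and a function $v$ such that $v+m\log|z|^2-|h|^2$ is harmonic in the unit disc, and*

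$$|m-J|\le\Lambda\sqrt\sigma,\qquad |y(1-\sigma)|\le\Lambda\sigma .$$

*Moreover, for $|z|\le1-\sigma$:*

- *(a) $D_h\le J+\Lambda\sqrt\sigma$;*
- *(b) $1/\Lambda\le|y'|\le\Lambda/\sqrt\sigma$;*
- *(c) $v\ge\frac14(1-|z|)^2-\Lambda\sigma^{3/2}$;*
- *(d) if $|z|\ge1/2$, then $v\le\Lambda(1-|z|)^{3/2}$ and $|\partial v|\le\Lambda(1-|z|)\,|y'|$.*

*Proof.* **Step 1: dilation.** Start with the undilated functions. Apply the maximum principle to the real and imaginary parts of $E-\mathcal PE$, using Lemma 3 and (6). This gives

$$|E|\lesssim\mathcal P|E|+U_h+1-|z| .\tag{7}$$

By Lemma 3, $\sum_\tau\tau|h_\tau|^2\lesssim1$. Hence

$$\oint U_h(rz)=\sum_\tau(1-r^{2\tau})|h_\tau|^2\lesssim n^{-1/2},\qquad \oint|y'(rz)|^2\le\frac1{1-r}\sum_\tau\tau y_\tau^2\lesssim n^{1/2}.$$

From now on $y,h,E$ denote $y(rz),h(rz),E(rz)/r$. We write $D,U$ for $D_h,U_h$ of the new $h$. Averaging (7) over the circle of radius $r$, we obtain

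$$\oint|E|\lesssim n^{-1/2},\qquad\oint|y'|\lesssim n^{1/4},\qquad\oint D\lesssim1 .\tag{8}$$

Inequality (7) holds for the new functions too, by the same proof. The bound $|u|\lesssim1$ gives $|y(1-\sigma)|\lesssim\sigma$.

**Step 2: $D$ is nearly constant on the circle.** By (5) and the definition of $E$, the function $z\partial|h|^2-y'E$ is holomorphic. Since $U+|h|^2$ is harmonic, the function

$$G=-z\partial U-y'E$$

is holomorphic near the closed disc. The number $m:=G(0)$ is real.

On the circle, $G-D=-y'E$. By (8) and Cauchy–Schwarz, $\oint|G-D|^{1/2}\lesssim n^{-1/8}$. Lemma 4 gives $m_0\lesssim1$ with

$$\oint|D-m_0|^{1/4}+\oint|G-m_0|^{1/4}\lesssim n^{-1/32}=\eta^4 .$$

Both $D^{1/4}$ and $|G-m_0|^{1/4}$ are subharmonic. On $|z|\le\rho:=1-\eta^2$, the Poisson kernel is at most $2\eta^{-2}$. So on this disc

$$|G-m|\lesssim\eta,\qquad D\le m',\tag{9}$$

where $m'$ is a number with $0<m'\lesssim1$ and $|m'-m|\lesssim\eta$.

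**Step 3: derivative bounds.** We claim that

$$|\partial D(z)|\le\frac{\rho}{\rho^2-|z|^2}\,(m'-D(z))\qquad(|z|<\rho).$$

We have $\partial D=\langle Q_h',Q_h\rangle$, so this is clear if $D(z)=0$. Otherwise let $e$ be the unit vector along $Q_h(z)$. The scalar function $\phi=\langle Q_h,e\rangle/\sqrt{m'}$ is bounded by $1$ on the disc of radius $\rho$. It satisfies $|\phi(z)|^2=D(z)/m'$ and $|\partial D(z)|\le m'|\phi'(z)|$. The Schwarz–Pick inequality proves the claim.

Now let $|z|\le1-\eta$. Then

$$\frac{\rho(1-|z|^2)}{\rho^2-|z|^2}\le\frac{1-|z|}{\rho-|z|}\le\frac1{1-\eta}.$$

Differentiating $U=(1-|z|^2)D$ gives

$$|\partial U|\le D+\frac{m'-D}{1-\eta}\le\frac{m'}{1-\eta}.\tag{10}$$

On the same disc, $\mathcal P|E|\lesssim n^{-1/2}/(1-|z|)\le1-|z|$. So (6), (7) and (9) give

$$|E|\lesssim1-|z|,\qquad|y'|\lesssim(1-|z|)^{-1/2}.\tag{11}$$

**Step 4: the potential.** Define

$$v=-U-m\log|z|^2-2\operatorname{Re}\int_0^z\frac{G(\zeta)-m}{\zeta}\,d\zeta .$$

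Then $v+m\log|z|^2-|h|^2$ is harmonic, and

$$z\partial v=-z\partial U-G=y'E .\tag{12}$$

By (9) and the Schwarz lemma, the integral has modulus $\lesssim\eta$ on $|z|\le1-\eta$. Hence $|v|\lesssim\eta$ on the circle $|z|=1-\eta$. Integrating (11) and (12) inward along radii gives

$$|v|\lesssim\eta+(1-|z|)^{3/2}\qquad(1/2\le|z|\le1-\eta).\tag{13}$$

Since $\eta=\sigma^{3/2}$, equations (11)–(13) prove (d) and the upper bound in (b).

**Step 5: $m$ is nearly the meta-objective.** Let $a=1-\sigma$. The definition of $v$ gives $|v(a)-2\sigma(m-D(a))|\lesssim\sigma^{3/2}$. Together with (13), this shows $|m-D(a)|\lesssim\sqrt\sigma$.

Write $X(z)=x(rz)$, so that $h=(1-rz)X$. Then

$$Q_h(a)=-rX+(1-ra)\,Q_X(a).$$

Since $|X|\lesssim1$ and $\oint|z-a|^{-2}\le1/\sigma$, the last term has norm $\lesssim\sqrt\sigma$. Also $|r^2\|X\|_2^2-J|\lesssim n^{-1/2}$ by Lemma 3. Thus $|D(a)-J|\lesssim\sqrt\sigma$, and so $|m-J|\lesssim\sqrt\sigma$. As $J\ge1$, we get $m\ge1/2$. Part (a) follows from (9).

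**Step 6: no critical points.** For $|z|\le1-\sigma$, equations (9), (10) and (12) give

$$\operatorname{Re}(y'E)\le-m(1-|z|)+(B\log n)^C\eta\le-\tfrac14(1-|z|).$$

Since $|E|\lesssim1-|z|$, this proves the lower bound in (b). It also shows that the outward radial derivative of $v$ is at most $-\frac12(1-|z|)$. Integrating inward from $|z|=1-\sigma$ and using (13) proves (c). ∎

### A.5 Comparing two stationary points

**Lemma 6.** *If $\beta$ is $n$-stationary and $\tilde\beta$ is $2n$-stationary, then $\hat F(\beta)-\hat F(\tilde\beta)\lesssim n^{-1/768}$.*

*Proof.* Apply Lemma 5 to both points with a common $\Lambda$, and mark the objects of $\tilde\beta$ with tildes. Note that $\sigma/2\le\tilde\sigma\le\sigma$ and $y(0)=\tilde y(0)=1$.

**The region.** On the real segment $|a|\le1-\sigma$, the function $y$ is real and $|y'|\ge1/\Lambda$. Since $y(1-\sigma)<y(0)$, it is decreasing. Put $\theta=4\Lambda^2\sigma$. For real $a$ with $|a|\le1-\theta$,

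$$y(a)\ge-\Lambda\sigma+\frac{\theta-\sigma}{\Lambda}>\Lambda\sigma\ge\tilde y(1-\tilde\sigma).\tag{14}$$

Let $\ell=2\Lambda\theta^{3/2}$ and

$$\Omega=\{z:\ |z|<1-\theta,\ v(z)>\ell\}.$$

This open set contains $0$, where $v=+\infty$. By (d), $v\le\ell/2$ on $|z|=1-\theta$, so $v=\ell$ on $\partial\Omega$. By (c), $1-|z|\lesssim\sigma^{3/4}$ on $\partial\Omega$. Using (d) again,

$$|\partial v/y'|\lesssim\sigma^{3/4}\quad\text{on }\partial\Omega.\tag{15}$$

**Continuation.** Near $0$ there is a unique holomorphic $\chi$ with $\chi(0)=0$ and $y\circ\chi=\tilde y$. It is nonconstant and has real coefficients. Let $s\in(0,1-\tilde\sigma]$ be maximal such that $\chi$ extends to $|z|<s$ with values in $\Omega$.

By (b), $\chi'=\tilde y'/(y'\circ\chi)$ is bounded. So $\chi$ extends continuously to $|z|\le s$, with values in $\overline\Omega$. As $y'\ne0$ on $\overline\Omega$, local inverses of $y$ extend $\chi$ holomorphically past this closed disc.

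If $s=1-\tilde\sigma$, then $a=\chi(s)$ contradicts (14). So $s<1-\tilde\sigma$. By maximality, some $z_0$ with $|z_0|=s$ has $\chi(z_0)\in\partial\Omega$.

**The contact point.** By (3), $h$ is the same function of $y$ for both optimizers. Hence $h\circ\chi=\tilde h$. Let $k(\zeta)=\tilde h(s\zeta)$, and define on the closed unit disc

$$\psi(\zeta)=v(\chi(s\zeta))+m\log|\zeta|^2+U_k(\zeta).$$

The terms $|k|^2$ in $v\circ\chi$ and in $U_k$ cancel. So $\psi$ is a harmonic function minus $m\log|\chi(s\zeta)/\zeta|^2$, and is therefore superharmonic.

On the circle $\psi\ge\ell$, with equality at $\zeta_0=z_0/s$. By the minimum principle, $\psi\ge\ell$ in the disc. Its outward derivative at $\zeta_0$ is thus nonpositive:

$$\operatorname{Re}\big[z_0\,\chi'(z_0)\,\partial v(\chi(z_0))\big]+m-D_k(\zeta_0)\le0 .$$

We have $Q_k(\zeta_0)(\zeta)=s\,Q_{\tilde h}(z_0)(s\zeta)$. So (a) gives $D_k(\zeta_0)\le D_{\tilde h}(z_0)\le\tilde J+\Lambda\sqrt\sigma$. By (b) and (15), the first term has modulus at most

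$$|\tilde y'(z_0)|\cdot\big|(\partial v/y')(\chi(z_0))\big|\lesssim\sigma^{-1/2}\sigma^{3/4}.$$

Finally, $m\ge J-\Lambda\sqrt\sigma$. Hence $J-\tilde J\lesssim\sigma^{1/4}=n^{-1/768}$. ∎

### A.6 Proofs of the theorems

**Proof of Theorem 3.** If $n<B^{C_0}$, the claim follows from $\hat F(\beta)\le B$. Otherwise let $n_k=2^kn$.

The set $\{\hat F\le B\}\subset\mathbb R^{n_k}$ contains $\beta$, and it is bounded because $\|u\|_2\le B^2\|x\|_2$. The function $\hat F$ is lower semicontinuous, being a sum of nonnegative polynomials. So it has a minimizer in $\mathbb R^{n_k}$. By Lemma 1, $\hat F$ is analytic near this minimizer, which is therefore $n_k$-stationary.

Apply Lemma 6 to $\beta$ and the minimizer for $n_1$, and then to consecutive minimizers. By (4),

$$\hat F(\beta)-\hat F^*\le\sum_{k\ge0}(B\log n_k)^C\,n_k^{-1/768}\le B^Cn^{-1/800}.\qquad∎$$

**Proof of Theorem 4.** Fix $\beta\in\mathbb R^n$ with $\hat F(\beta)\le B$, and take $N$ from Lemma 1. Each term $|x_\tau|^2$ of the meta-objective is a polynomial in the real coefficients. Its complex extension is bounded by $N^2e^{-2\tau/N}$ on the complex ball of radius $1/N$ about $\beta$.

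By Cauchy's estimates, the gradients and Hessians of $\hat F$ and $\hat F_t$ are at most $(Bn)^C$ on the ball of radius $1/(2N)$, uniformly in $t$. For $t\ge(Bn)^C$, the same estimates give $\|\nabla\hat F(\beta)-\nabla\hat F_t(\beta)\|\le\frac14n^{-1/2}$.

Suppose $g=\nabla\hat F_t(\beta)$ has norm greater than $\frac12n^{-1/2}$. Then $\langle\nabla\hat F(\beta),g\rangle\ge\frac12\|g\|^2$. For $\mu\le(Bn)^{-C}$ the step stays in the smaller ball, and Taylor's theorem gives

$$\hat F(\beta-\mu g)\le\hat F(\beta)-\frac\mu4\|g\|^2\le\hat F(\beta)-\frac{\mu}{16n}.$$

So the iterates stay in $\{\hat F\le B\}$, and the algorithm stops within $16Bn/\mu$ steps. Its output has $\|\nabla\hat F\|\le n^{-1/2}$, and Theorem 3 applies. ∎

## Appendix B. Proof of Theorem 5

Let $L_P=\min\{F_P,N\}$. By Lemma 2 and the choice of $\delta$, every task and every $\alpha\in\ell_2$ satisfy

$$\sum_j|\tilde\alpha_j-\alpha^\delta_j|\le\delta^2\quad\Longrightarrow\quad L_P(\tilde\alpha)\le L_P(\alpha)+\epsilon/4.\tag{16}$$

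When $F_P(\alpha)>N$, this holds trivially.

The output satisfies $\gamma\|\beta\|^2\le\hat F(0)\le B$, so $\|\beta\|\le B$. Let $j_0=\lceil\delta^{-1}\log(2B/\delta^3)\rceil$. Form $\tilde\beta$ by deleting the entries of $\beta^\delta$ beyond $j_0$, and rounding the others to the nearest multiple of $\delta^2/j_0$. Each operation changes the sequence by at most $\delta^2/2$ in $\ell_1$.

The result lies in a fixed finite set $\mathcal N$ with $\log|\mathcal N|\le j_0\log(5Bj_0/\delta^2)$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\alpha\in\mathcal N}\Big[\mathbb E_PL_P(\alpha)-\frac1M\sum_kL_{P_k}(\alpha)\Big]\le N\sqrt{\frac{\log|\mathcal N|}{2M}}\le\frac\epsilon4 .$$

Damping does not increase $\ell_1$ distances, so $\bar\beta=(\beta^\delta)^\delta$ is within $\delta^2$ of $\tilde\beta^\delta$. Apply (16) to the pair $(\tilde\beta,\bar\beta)$ on the new task, and to the pair $(\beta,\tilde\beta)$ on the training tasks. We obtain

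$$\mathbb EL_P(\bar\beta)\le\mathbb E\,\frac1M\sum_kL_{P_k}(\beta)+\frac{3\epsilon}4\le\mathbb E\hat F^*+\epsilon\le F^*+\epsilon .$$

The last step holds because the expectation of an infimum is at most the infimum of the expectations. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 6.** Let $\lambda=1/\kappa$, so that $T=\operatorname{diag}(0,1-\lambda)$. Put $d=\lambda+(1-\lambda)y$, which has $d(0)=1$ and $d(1)=\lambda$. By (3), the diagonal entries of $h$ are

$$h_{11}=\frac{d-\lambda}{1-\lambda},\qquad h_{22}=\frac{1-\lambda/d}{1-\lambda}.$$

*Lower bound.* If $\beta\in\mathbb R^n$ has finite loss, then $d$ is a polynomial of degree at most $n+1$ with no zero in the open disc. So $|d(a)|\ge(1-a)^{n+1}$ for $0<a<1$. Take $1-a=1/(8\hat F)$. By (1), $|h_{22}(a)|\le\sqrt{2\hat F(1-a)}=1/2$, so $|d(a)|\le2\lambda$. Comparing the two bounds gives the claim.

*Upper bound.* Let $\ell=\log\kappa$ and $k=\lceil\ell\rceil$. Choose the optimizer with $d=e^{-\psi}$, where

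$$\psi(z)=\frac{2\ell}{k}\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)z^j .$$

Then $\psi(0)=0$ and $\psi(1)=\ell$, as required. The Fejér kernel of degree $k$ takes values in $[0,k+1]$, so $-1\le\operatorname{Re}\psi\le\ell$ on the closed disc. Thus $|d|\le e$ and $|\lambda/d|\le1$. Also $|\psi'|\le k\ell$. Both entries of $h$ are therefore $O(\min\{1,\ell^2|1-z|\})$, and

$$\hat F=\oint\frac{|h|^2}{|1-z|^2}=O(\ell^2).$$

*Nonconvexity.* The polynomial $d$ is affine in $\beta$. Both $d=1-(1-\lambda)z$ and $d=(1-(1-\lambda^{1/5})z)^5$ have finite loss and memory at most $4$. As $\lambda\to0$, their average tends to $\frac12(1-z)(1+(1-z)^4)$. This vanishes at $1-e^{i\pi/4}$, which lies in the open disc. So the average has infinite loss for large $\kappa$. ∎

**Proof of Theorem 7.** Let $u_1,u_2$ be the series of the two groups, and put $b_i=1-(1-z)u_i$. Let $\mathbf u$ and $\mathbf b$ be the corresponding diagonal matrices. The calculation behind (3) now gives

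$$(I-\mathbf bT)x=\mathbf u,\qquad(I-\mathbf bT)(I-hT)=I-T .$$

If $H,\Sigma\succ0$, finite loss therefore forces $I-\mathbf b(z)T$ to be invertible for $|z|<1$.

**The tasks.** Take $\gamma=0$. Both tasks have $H=I$ and $\Sigma$ proportional to $I$.

The first has $T=\operatorname{diag}(0,1/3)$, with one coordinate in each group. Its loss is

$$1+\tfrac12\|x_{11}-1\|_2^2+\tfrac12\|x_{22}-1\|_2^2 .$$

This equals $1$ for $u^\circ=(1,\,2/(2+z))$, which has $b^\circ=(z,\,3z/(2+z))$.

The second is five-dimensional, with groups $(1,2,1,2,2)$ and

$$Tw=(s,\ s,\ w_2-w_1,\ w_2-w_1,\ w_3),\qquad s=160\,(3w_3-2w_4-w_5).$$

Solving $w=\mathbf bTw$ shows that $I-\mathbf bT$ is singular exactly when

$$160\,(b_2-b_1)(3b_1-2b_2-b_1b_2)=1.\tag{17}$$

The left side vanishes identically for $b=(z,z)$ and for $b=b^\circ$. So the base iteration and $u^\circ$ both have finite loss on this task.

Use $M-1$ copies of the first task and one copy of the second. The Taylor truncations of $u^\circ$ converge uniformly on the closed disc. Hence $\inf_{\mathbb R^{2n}}\hat F\le1+C/M$ for all sufficiently large $n$.

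**The invariant.** The point $p=(1/2,\,11/20)$ solves (17). So, for any optimizer in $\mathbb R^{2n}$ with finite loss, the real path $a\mapsto(b_1(a),b_2(a))$, $0\le a\le1$, runs from $(0,0)$ to $(1,1)$ and avoids $p$. Close it into a loop along the diagonal.

The winding number of this loop about $p$ is constant along any continuous family of finite-loss optimizers. It is zero for $\beta=0$. It is nonzero for $b^\circ$, because $1/2<11/20<3/5=b_2^\circ(1/2)$.

**The gap.** Suppose the loss on the first task is at most $1+c_0$. By (1), $|h_{ii}(a)-(1-a)|\le\sqrt{2c_0}$ on $[0,1]$. We also have $b_1=1-h_{11}$ and $b_2=1-2h_{22}/(3-h_{22})$. So the real path is uniformly within $O(\sqrt{c_0})$ of that of $b^\circ$. For a small absolute constant $c_0>0$, its winding number is therefore nonzero.

Every optimizer joined to $0$ thus has loss greater than $1+c_0$ on the first task, and loss at least $1$ on the second. For $M\ge2$ this gives $\hat F\ge1+c_0/2$. Choose $M$ with $C/M\le c_0/4$, and take $c=c_0/4$. ∎
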